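\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathbb T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pj}{{\Pr}_j}

\title[Local law for sparse sample covariance matrices]
{Bulk Local Law for Sparse Sample Covariance Matrices:\\
finite variance and the sharp sparsity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider sample covariance matrices built from an $n\times m$ array,
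$n\le m\le Cn$, of independent copies of a fixed real random variable $X$ with
mean zero and variance one, each entry being retained with probability $p$. No
higher moment is assumed. In the bulk of the spectrum, at distance $v$ from the
real axis, we bound the $L^q$ error in the local Marchenko--Pastur law by a
constant times
\[
\frac q{nv}+\E X^2\min\Big\{1,\frac{X^2}{np}\Big\}
+\frac1v\,e^{-(1-\varepsilon)\rho_0(n+m)p},\qquad \rho_0=\Pr\{X\ne0\},
\]
for any fixed $\varepsilon>0$. Thus the law holds on all scales
$v\gg n^{-1}\log n$ when $\rho_0(n+m)p\ge(1+\varepsilon)\log n$. A law with
exponential tails shows that neither this threshold nor the exponent in the last
term can be improved in general.
\end{abstract}

\maketitle

\section{Introduction}
A sample covariance matrix becomes sparse when most of the observations are
missing, or when the data matrix holds the edge weights of a bipartite graph of
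small mean degree. A local law describes its spectrum on intervals that contain
only a few eigenvalues. It is natural to ask how sparse the matrix may be, and how
heavy the tails of its entries may be, before the local Marchenko--Pastur law
breaks down.

Let the data matrix be $n\times m$, and let $p$ be the probability that an entry is
retained. Hwang, Lee and Schnelli \cite{HLS} treated the case $np\ge n^\eps$ for
entries with moments of all orders. Polylogarithmic $np$ was reached in
\cite{GTT1,TT} for truncated entries with $4+\delta$ moments. The work closest to
ours is that of G\"otze, Tikhomirov and Timushev \cite{GTT}. They removed the
truncation in the bulk by adapting a method of Aggarwal \cite{Aggar}, who had
studied dense Wigner matrices with $2+\delta$ moments. Their theorem needs
$4+\delta$ moments and $np\ge c\log^{4+16/\delta}n$.

More is known for symmetric matrices with bounded or light-tailed entries. Local
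semicircle laws for $np\ge C\log n$ were proved by He, Knowles and Marcozzi
\cite{HKM}, and in \cite{HWZ} for sub-Gaussian weights. For the
Erd\H{o}s--R\'enyi graph, Alt, Ducatez and Knowles \cite{ADK1,ADK2} treated the
critical regime and, away from zero and the edges, reached $np\gg\sqrt{\log n}$ on
scales $n^{-1+\eps}$. Henheik and Knowles \cite{HK} obtained optimal error bounds
for $np\gg\log^2n$. Bourgade, Cipolloni, Henheik, Huang and Knowles \cite{BCHHK}
proved a local law in probability for any $np\to\infty$, at a randomly chosen
energy. None of these results on symmetric sparse matrices covers heavy-tailed
weights.

This paper improves the theorem of \cite{GTT} in its moment condition, its sparsity
condition, its spectral scale and its error term. For a fixed law of the entries we
need only a finite variance, and the estimate holds at every energy in the bulk.
For entries without an atom at zero it reaches the scale $n^{-1}\log n$ as soon as
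$(n+m)p\ge(1+\eps)\log n$. This is below the connectivity threshold $np=\log n$ of
the bipartite graph. We also show that the constant in this condition is the best
possible for the class of all such laws. The obstruction is an isolated edge with a
large weight.

\section{Main results}
Let $m\ge n\ge2$ and $0<p\le1$. Let $X_{jk}$, $1\le j\le n$, $1\le k\le m$, be
independent copies of a real random variable $X$ with $\E X=0$ and $\E X^2=1$. Let
$\xi_{jk}$ be Bernoulli variables with mean $p$, independent of each other and of
the $X_{jk}$. Put
\[
\mathbf X=\frac1{\sqrt{mp}}(\xi_{jk}X_{jk}),\qquad
\mathbf V=\begin{bmatrix}\mathbf O&\mathbf X\\ \mathbf X^T&\mathbf O\end{bmatrix},
\qquad \mathbf R=(\mathbf V-z\mathbf I)^{-1},\qquad z=u+iv,\ v>0.
\]
If $\lambda_1,\dots,\lambda_n$ are the singular values of $\mathbf X$, the Stieltjes
transform of their symmetrized empirical distribution is
\[
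s_n(z)=\frac1{2n}\sum_{j=1}^n\Big(\frac1{\lambda_j-z}+\frac1{-\lambda_j-z}\Big)
=\frac1n\sum_{j=1}^nR_{jj}.
\]
Let $y=n/m$. The symmetrized Marchenko--Pastur distribution has the density
\[
g_y(x)=\frac1{2\pi y|x|}
\Big[\big(x^2-(1-\sqrt y)^2\big)\big((1+\sqrt y)^2-x^2\big)\Big]_+^{1/2},
\]
and its Stieltjes transform $S_y=S_y(z)$ satisfies
\begin{equation}\label{MP}
yS_y^2+\Big(z-\frac{1-y}z\Big)S_y+1=0.
\end{equation}
Fix $0<\mu\le1$ and $V\ge1$. We estimate $\Lambda_n=s_n(z)-S_y(z)$ in the region
\[
\mathcal D_\mu=\{z=u+iv:\ 1-\sqrt y+\mu\le|u|\le1+\sqrt y-\mu,\ 0<v\le V\}.
\]
This region is empty unless $y\ge\mu^2$, so we always assume that
$\mu^2\le y\le1$. The main theorem of \cite{GTT} reads as follows.

\begin{thm}[\cite{GTT}]\label{old}
Let $y\le y_0<1$, $\E|X|^{4+\delta}<\infty$ and $np\ge c\log^{4+16/\delta}n$. For
every $Q\ge1$ there are $a_0$ and $C$ such that, for $z\in\mathcal D_\mu$ with
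$v\ge a_0n^{-1}\log^4n$,
\[
\Pr\Big\{|\Lambda_n|\le C\log n\Big(\frac1{nv}+\frac1{np}\Big)\Big\}\ge1-n^{-Q}.
\]
\end{thm}

Given $\eps\in(0,1)$, $\rho\in(0,1]$ and $q\ge1$, define
\[
L_n=\E X^2\min\Big\{1,\frac{X^2}{np}\Big\},\qquad
\nu_n=e^{-(1-\eps)\rho(n+m)p},\qquad
\Gamma_{n,q}=\frac q{nv}+L_n+\frac{\nu_n}v .
\]
For a fixed law of $X$ we have $L_n\to0$ as $np\to\infty$. Moreover,
\begin{equation}\label{Lmom}
L_n\le(np)^{-\delta/2}\E|X|^{2+\delta},\qquad 0<\delta\le2 .
\end{equation}
In our main result the law of $X$ may depend on $n$.

\begin{thm}\label{main}
Let $\eps\in(0,1)$ and $\tau,\rho\in(0,1]$. There are $c_*>0$ and $C$, depending
only on $\eps,\tau,\rho,\mu,V$, with the following property. If
\[
\Pr\{|X|\ge\tau\}\ge\rho\qquad\text{and}\qquad L_n\le c_*,
\]
then for all $z\in\mathcal D_\mu$ and all $q\ge1$
\begin{equation}\label{mainbound}
\big(\E|\Lambda_n|^q\big)^{1/q}\le C\,\Gamma_{n,q}.
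\end{equation}
In particular, $\Pr\{|\Lambda_n|>eC\,\Gamma_{n,q}\}\le e^{-q}$.
\end{thm}

\begin{cor}\label{cor}
Let $\eps\in(0,1)$ and $Q\ge1$.

{\rm(i)} Let the law of $X$ be fixed, and put $\rho_0=\Pr\{X\ne0\}$. Then
\eqref{mainbound} holds with $\rho=\rho_0$ for every $p$, with $C$ depending only on
$\eps,\mu,V$ and the law. If in addition
\begin{equation}\label{threshold}
\rho_0(n+m)p\ge(1+\eps)\log n,
\end{equation}
then, with $C$ depending also on $Q$,
\begin{equation}\label{uniform}
\Pr\Big\{|\Lambda_n(z)|\le C\Big(\frac{\log n}{nv}+L_n\Big)
\text{ for all }z\in\mathcal D_\mu\Big\}\ge1-n^{-Q}.
\end{equation}

{\rm(ii)} Let $0<\delta\le2$. For every law with $\E|X|^{2+\delta}\le\mu_{2+\delta}$,
the bound \eqref{uniform} holds whenever $np\ge C'\log n$. Here $C'$ depends only on
$\delta,\mu_{2+\delta}$, and $C$ only on $\delta,\mu_{2+\delta},\mu,V,Q$.
\end{cor}

Part (ii) with $\delta=2$ contains Theorem \ref{old} and replaces its term
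$(np)^{-1}\log n$ by $(np)^{-1}$. The next theorem shows that the last two terms of
$\Gamma_{n,q}$ are both needed.

\begin{thm}\label{sharp}
{\rm(i)} Let $\Pr\{X=r/\sqrt6\}=\Pr\{X=-r/\sqrt6\}=2^{-r-1}$, $r=1,2,\dots$. Assume
that $y\ge4\mu^2$, $np\to\infty$ and $(n+m)p\le(1-\eps)\log n$ for a fixed $\eps>0$.
Then there are numbers $u_n\to1$ such that, with probability tending to one,
\[
\im s_n(u_n+iv)\ge\frac1v\,e^{-(1+o(1))(n+m)p}\qquad\text{for all }v>0 .
\]

{\rm(ii)} There are $c,C>0$, depending only on $\mu$, such that for every law of $X$,
every $p$ and every $|u|\le2$
\[
\max_{1\le v\le2}\E|\Lambda_n(u+iv)|\ge cL_n-\frac Cn .
\]
\end{thm}

The law in (i) has mean zero, variance one, exponential tails and $\rho_0=1$, and
$u_n$ lies in the bulk for large $n$. At $v=n^{-1}\log^4n$ we get
$|\Lambda_n|\ge n^{\eps-o(1)}$. Hence $1+\eps$ in \eqref{threshold} cannot be
replaced by $1-\eps$. In the regime of (i), Theorems \ref{main} and \ref{sharp}
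together show that the smallest scale on which the local law holds throughout the
bulk is $v=e^{-(1+o(1))(n+m)p}$.

The threshold is sharp for the class of laws, and we do not claim that it is sharp
for each single law. For bounded entries, \cite{ADK1} suggests a lower one. We do
not treat the spectral edges or the window $(n+m)p\sim\log n$, and we make no claim
about the best dependence on $q$.

\subsection*{Organization}
In \textbf{Section \ref{secproof}} we deduce Theorem \ref{main} from an averaged
bound on the diagonal of the resolvent. The deduction is a recursive moment
estimate in the spirit of \cite{Chat,LS}. It removes one row at a time and needs
only two moments of that row. The averaged bound is proved in
\textbf{Section \ref{secR}}. In our range of $p$ the entries $R_{jj}$ need not be
uniformly bounded, so we do not use the configurations of \cite{Aggar,GTT}. The
main new step is Lemma \ref{onerow}. It shows, in effect, that a large $R_{jj}$
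requires both a nearly empty row and a nearly empty column, which gives the
exponent $(n+m)p$. Our concentration lemma is a weighted form of the size-bias
argument of \cite{GG}. The multiplicative descent in $v$ is as in \cite{CMS,GTT},
and a dyadic summation of small ball probabilities also appears in \cite{BCHHK}.
Theorem \ref{sharp} is proved in \textbf{Section \ref{seclower}}, and
\textbf{Section \ref{aux}} contains two elementary lemmas.

\subsection*{Notation}
The letters $c,C$ denote positive constants that depend only on
$\eps,\tau,\rho,\mu,V$ and may change between occurrences. We write
$\|\cdot\|_q$ for the $L^q$ norm and put
\[
d=mp,\qquad h=\frac1{mv},\qquad \omega(t)=\min\{t,t^2\}\quad(t\ge0).
\]
Note that $\omega(s+t)\le4\omega(s)+4\omega(t)$. Let $\T_1=\{1,\dots,n\}$ and
$\T_2=\{n+1,\dots,n+m\}$. For $a\in\{1,2\}$ put $a'=3-a$, $n_a=|\T_a|$ and
$y_a=n_a/m$. Let $\mathbf R^{(j)}$ be the resolvent of $\mathbf V$ with the $j$th row
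and column deleted, padded with zeros to the original size. If a quantity is built
from the $R_{kk}$, the superscript $(j)$ denotes the same expression in the
$R^{(j)}_{kk}$. The $\sigma$-algebra $\mathfrak M_j$ is generated by the entries of
$\mathbf V$ outside row and column $j$. Conditioning on it is denoted by $\E_j$ and
$\Pj$.

\section{Proof of Theorem \ref{main}}\label{secproof}
By symmetry we may take $u>0$, so that $\mu\le u\le2-\mu$. Since
$L_n\ge\rho\tau^2\min\{1,\tau^2/(np)\}$, by decreasing $c_*$ we may assume that $np$,
and hence $n$ and $d$, exceed any given constant.

Put $S_1=S_y$, $S_2=yS_y-(1-y)/z$ and $\sigma_a=\frac1m\sum_{k\in\T_a}R_{kk}$. Then
$\sigma_1=ys_n$ and $\sigma_2=ys_n-(1-y)/z$. Together with \eqref{MP} this gives
\begin{equation}\label{system}
-\frac1{S_a}=z+y_{a'}S_{a'},\qquad \sigma_a-y_aS_a=y\Lambda_n .
\end{equation}
The density $g_y$ is bounded below on $[u-\mu/2,u+\mu/2]$. So there is
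$c_0=c_0(\mu,V)\in(0,1/2]$ such that, in $\mathcal D_\mu$,
\begin{equation}\label{c0}
\im(y_aS_a)\ge2c_0,\qquad |S_a|\le\frac1{2c_0},\qquad a=1,2 .
\end{equation}
By \eqref{MP}, the error term $T_n=1+(z+\sigma_2)s_n$ of the self-consistent
equation satisfies
\begin{equation}\label{T}
T_n=\Lambda_n\,(z+\sigma_2+yS_y),\qquad \im(z+\sigma_2+yS_y)\ge2c_0 .
\end{equation}

For $j\in\T_a$ let $\mathbf x=(x_k)=(V_{jk})_{k\in\T_{a'}}$. Let $\mathbf G$ and
$\mathbf G'$ be the blocks of $\mathbf R^{(j)}$ and $v(\mathbf R^{(j)})^2$ indexed by
$\T_{a'}$. Both are symmetric and independent of $\mathbf x$. Define
\begin{align*}
w_j&=z+\tfrac1m\Tr\mathbf G,& Z_j&=\mathbf x^T\mathbf G\mathbf x-\tfrac1m\Tr\mathbf G,\\
w'_j&=v+\tfrac1m\Tr\mathbf G',& Z'_j&=\mathbf x^T\mathbf G'\mathbf x-\tfrac1m\Tr\mathbf G'.
\end{align*}
Schur's formula gives $R_{kk}-R^{(j)}_{kk}=R_{kj}^2/R_{jj}$ and
\begin{equation}\label{schur}
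R_{jj}=-\frac1{w_j+Z_j},\qquad
v\big(\Tr\mathbf R-\Tr\mathbf R^{(j)}\big)=-\frac{w'_j+Z'_j}{w_j+Z_j}.
\end{equation}
The Ward identity $\sum_k|R_{kj}|^2=v^{-1}\im R_{jj}$ then yields
\begin{equation}\label{lip}
\frac1m\sum_{k=1}^{n+m}|R_{kk}-R^{(j)}_{kk}|\le h .
\end{equation}
The same identity for $\mathbf R^{(j)}$, with $v\|\mathbf R^{(j)}\|\le1$, yields
\begin{equation}\label{ward}
|G'_{kk}|\le\im G_{kk},\qquad
\frac1{m^2}\sum_{k,l}|G_{kl}|^2\le h\im w_j,\qquad
\frac1{m^2}\sum_{k,l}|G'_{kl}|^2\le h\im w_j .
\end{equation}
Finally, the Stieltjes transform $f$ of any probability measure satisfies
$|f'(z)|\le v^{-1}\im f(z)$, and hence
\begin{equation}\label{mult}
|f(u+iv)|\le s\,|f(u+isv)|,\qquad s\ge1 .
\end{equation}

For a constant $K\ge1$ put
\[
W=\frac1m\sum_{a=1}^2\sum_{k\in\T_a}|R_{kk}-S_a|,\qquad
\Theta_j=\omega(|Z_j|)+\omega(|Z_j'|)+(|R_{jj}|-K)_+ .
\]
The following lemma is proved in Section \ref{secR}.

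\begin{lem}\label{key}
Under the conditions of Theorem \ref{main} there are constants $K\ge1$ and
$c_1\in(0,1)$ such that the following holds for $z\in\mathcal D_\mu$ with
$v\ge v_*:=c_1^{-1}\max\{\nu_n,1/m\}$. There are events $\Q_j\in\mathfrak M_j$, an
event $\Q\subset\bigcap_j\Q_j$ and a random variable $B\ge h$ such that
\begin{equation}\label{keyA}
\im w_j\ge c_0,\qquad |w_j|\le C,\qquad \E_j\Theta_j\le CB\qquad\text{on }\Q_j,
\end{equation}
and, for $1\le q\le mv$,
\begin{equation}\label{keyB}
\|B\|_q\le C\Gamma_{n,q},\qquad \|1+W\|_q\le C,\qquad
\big\|(1+W)^2\I\{\Q^c\}\big\|_q\le Cqh .
\end{equation}
\end{lem}

Put $\eta_j=1+w_jR_{jj}=Z_j/(w_j+Z_j)$ and $t_j=\min\{1,|Z_j|+|Z'_j|\}$. Note that
$t_j^2\le2\Theta_j$.

\begin{lem}\label{elem}
If $c_0\le|w_j|\le C$, then
\[
|\eta_j|\le C(t_j+\Theta_j),\qquad |\eta_j-Z_j/w_j|\le C\Theta_j,\qquad
|\Lambda_n-\widetilde\Lambda_j|\le Ch\,t_j,
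\]
where $\widetilde\Lambda_j$ is $\mathfrak M_j$-measurable.
\end{lem}

\begin{proof}
If $|Z_j|\le c_0/2$, then $|w_j+Z_j|\ge c_0/2$, and the first two bounds follow from
\[
\eta_j-\frac{Z_j}{w_j}=-\frac{Z_j^2}{w_j(w_j+Z_j)} .
\]
Otherwise $1+|Z_j|\le C\omega(|Z_j|)$ and $|\eta_j|\le1+C|R_{jj}|\le C\Theta_j$, and
they follow again.

Let $\Delta_j=(w'_j+Z'_j)/(w_j+Z_j)$. Since $\Tr\mathbf R=2ns_n-(m-n)/z$, formula
\eqref{schur} gives
\[
\Lambda_n=\frac1{2n}\Big(\Tr\mathbf R^{(j)}+\frac{m-n}z-\frac{\Delta_j}v\Big)-S_y .
\]
Define $\widetilde\Lambda_j$ by replacing $\Delta_j$ with $w'_j/w_j$ in this formula.
We have $|\Delta_j|\le1$ by \eqref{lip}, and $|w'_j/w_j|\le1$ by \eqref{ward}. Also
\[
\Big|\Delta_j-\frac{w_j'}{w_j}\Big|\le\frac{|Z_j|+|Z_j'|}{|w_j+Z_j|}.
\]
Considering the same two cases, we find $|\Delta_j-w'_j/w_j|\le Ct_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
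It is enough to treat $q\ge2$. Put $v^\circ=\max\{v_*,q/m\}$.

Suppose first that $v\ge v^\circ$. We have $|z+\sigma_2-w_j|\le h$ for $j\in\T_1$,
and therefore
\[
T_n=\frac1n\sum_{j\in\T_1}\eta_j\I\{\Q_j\}+r_n,\qquad
|r_n|\le Ch(1+W)+C(1+W)^2\I\{\Q^c\}.
\]
By \eqref{keyB}, $\|r_n\|_q\le Cqh$. Let $\phi(w)=\overline w|w|^{q-2}$. Taking
imaginary parts and using \eqref{T}, we get
\begin{equation}\label{start}
2c_0\E|\Lambda_n|^q\le|\E T_n\phi(\Lambda_n)|
\le Cqh\|\Lambda_n\|_q^{q-1}
+\max_{j\in\T_1}\big|\E\eta_j\I\{\Q_j\}\phi(\Lambda_n)\big| .
\end{equation}
Since $\E_jZ_j=0$, Lemma \ref{elem} and \eqref{keyA} give, on $\Q_j$,
\[
|\E_j\eta_j|\le CB,\qquad
\E_j|\eta_j||\Lambda_n-\widetilde\Lambda_j|\le Ch\E_j(t_j^2+\Theta_j)\le ChB .
\]
On $\Q_j$ we also have
\[
|\phi(\Lambda_n)-\phi(\widetilde\Lambda_j)|
\le q\,|\Lambda_n-\widetilde\Lambda_j|\,(|\widetilde\Lambda_j|+Ch)^{q-2}.
\]
Write $\phi(\Lambda_n)=\phi(\widetilde\Lambda_j)+(\phi(\Lambda_n)-\phi(\widetilde\Lambda_j))$,
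condition on $\mathfrak M_j$, and then use $|\widetilde\Lambda_j|\le|\Lambda_n|+Ch$. By
H\"older's inequality, the last term of \eqref{start} is at most
\[
C\|B\|_q\Big((\|\Lambda_n\|_q+Ch)^{q-1}+qh(\|\Lambda_n\|_q+Ch)^{q-2}\Big).
\]
If $\|\Lambda_n\|_q\ge qh$, this does not exceed $C\|B\|_q\|\Lambda_n\|_q^{q-1}$. So in
all cases
\begin{equation}\label{concl}
\|\Lambda_n\|_q\le C(qh+\|B\|_q)\le C\Gamma_{n,q}.
\end{equation}

Now let $v<v^\circ$, and note that $v^\circ/v\le C\Gamma_{n,q}$. If $v^\circ\ge1$, then
$|\Lambda_n|\le2/v\le2v^\circ/v$. If $v^\circ<1$, then \eqref{mult} and \eqref{keyB} at
the point $u+iv^\circ$ give $\|s_n(z)\|_q\le Cv^\circ/v$, while $|S_y|\le C$. This proves
\eqref{mainbound}. The tail bound follows by Markov's inequality.
\end{proof}

\begin{rem}\label{global}
Let $|u|\le3$ and $1\le v\le3$. Then \eqref{c0} holds and $|R_{jj}|\le1$. By
\eqref{ward} and Lemma \ref{quad}, the conclusions of Lemma \ref{key} hold with $K=1$,
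$B=L_n+h$ and sure events $\Q,\Q_j$, for any law of $X$ and any $p$. So the proof of
\eqref{concl} gives $\|\Lambda_n\|_2\le C(L_n+1/n)$ in this rectangle, with $C=C(\mu)$.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), choose $\tau$ with
$(1-\eps/2)\Pr\{|X|\ge\tau\}\ge(1-\eps)\rho_0$, and apply Theorem \ref{main} with
$\eps/2$ and $\rho=\Pr\{|X|\ge\tau\}$. If $L_n>c_*$, then $(n+m)p$ is bounded by a
constant depending on the law, and \eqref{mainbound} follows from
$|\Lambda_n|\le2/v$. Under \eqref{threshold}, we use this result with $\eps/(1+\eps)$
in place of $\eps$, which makes $\nu_n\le1/n$.

For (ii), H\"older's inequality and $\E X^2\I\{|X|\ge1/2\}\ge3/4$ show that we may take
$\tau=1/2$ and $\rho=(3/4)^{1+2/\delta}\mu_{2+\delta}^{-2/\delta}$. With $\eps=1/2$ and
$C'=1/\rho$ we again have $\nu_n\le1/n$. By \eqref{Lmom}, $L_n\le c_*$ for large $n$.
For bounded $n$, \eqref{uniform} is trivial.

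In both cases take $q$ to be a large multiple of $\log n$. Apply the tail bound on an
$n^{-3}$-net of $\mathcal D_\mu\cap\{v\ge1/n\}$, where $|\Lambda_n'|\le2n^2$. This gives
\eqref{uniform} for $v\ge1/n$. It extends to $v<1/n$ by \eqref{mult}.
\end{proof}

\section{Estimate of $R_{jj}$}\label{secR}
In this section we prove Lemma \ref{key}. We fix $u$ and write $W(v)$ for $W$ at the
point $u+iv$, and similarly for other quantities. Put $\gamma=\eps\mu^2c_0/24$.
Throughout we assume that
\begin{equation}\label{standing}
\nu_n\le v\le V,\qquad h\le\gamma .
\end{equation}
The constant $c_1$ is chosen only in Lemma \ref{weak}, and the constants before that
lemma do not depend on it. Define
\begin{gather*}
Y(v)=\sup_{v\le v'<1}mv'\big(W(v')-\gamma\big)_+,\qquad \Q=\Q(v)=\{Y(v)=0\},\\
\Q_j=\Q_j(v)=\{W^{(j)}(v')\le3\gamma\text{ for all }v'\in[v,1)\}.
\end{gather*}
For $v\ge1$ we set $Y=0$, and these events are sure. By \eqref{lip} we have
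$|Y-Y^{(j)}|\le1$ and
\[
\Q\subset\{hY\le\gamma\}\subset\Q_j .
\]
The first two bounds in \eqref{keyA} hold on $\Q_j$. For $v<1$ this follows from
\eqref{c0} and $|w_j-z-y_{a'}S_{a'}|\le W^{(j)}\le c_0$, and for $v\ge1$ it is clear.

We use the weighted norms
\[
\|F\|_{q,v}=\big(\E e^{-Y(v)}|F|^q\big)^{1/q},\qquad q\ge1 .
\]
They satisfy $\|1\|_{q,v}\le1$, and $\|F\|_{q,v}\le\|F\|_{q,v'}$ for $v\le v'$.

\begin{lem}\label{self}
Let $F=\frac1m\sum_{j=1}^{n+m}f_j$ with $f_j\ge0$ and $F\le C_1(1+W)$. Suppose that
for each $j$ there is an $\mathfrak M_j$-measurable $F^{(j)}\ge0$ with
$|F-F^{(j)}|\le C_1h$. Suppose also that a random variable $D\ge0$ satisfies
$\E_jf_j\le D$ on $\Q_j$ for all $j$. Then, for $q\ge1$,
\[
\|F\|_{q,v}\le100\|D\|_{q,v}+CC_1qh .
\]
\end{lem}

\begin{proof}
On $\{hY>\gamma\}$ we have $1+W\le1+\gamma+hY\le ChY$. Since $t^qe^{-t}\le q^q$,
\[
\E e^{-Y}F^q\,\I\{hY>\gamma\}\le(CC_1qh)^q .
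\]
On the complement we expand one factor $F$ and condition on $\mathfrak M_j$:
\begin{align*}
\E e^{-Y}F^q\,\I\{hY\le\gamma\}
&\le\frac em\sum_j\E\Big[e^{-Y^{(j)}}\I\{\Q_j\}(F^{(j)}+C_1h)^{q-1}\E_jf_j\Big]\\
&\le2e^2\E e^{-Y}D\,(F+2C_1h)^{q-1}\\
&\le2e^2\|D\|_{q,v}\big(\|F\|_{q,v}+2C_1h\big)^{q-1}.
\end{align*}
If $\|F\|_{q,v}$ exceeds a large enough multiple of $C_1qh$, the two bounds give
\[
\|F\|_{q,v}^q\le\tfrac12\|F\|_{q,v}^q+2e^3\|D\|_{q,v}\|F\|_{q,v}^{q-1}.
\]
It remains to note that $4e^3<100$.
\end{proof}

Next we study a single row. Put
\[
\pi_a=\exp\{-(1-\eps/2)\rho p\,n_{a'}\},\qquad\text{so that}\qquad
\pi_a\le e^{-cd},\quad d\,\pi_1\pi_2\le C\nu_n .
\]
Let $\beta\in(0,1]$ be the constant from Lemma \ref{chernoff}. Fix
$M\ge2/c_0^2$ so large that $H:=Mc_0\beta/4\ge800/(c_0\beta)$, and set
\[
\theta=\min\Big\{\frac\mu{8M},\frac{c_0\beta}5\Big\},\qquad K=\frac1\theta .
\]
For a complex number $w$ define
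\[
\ell_\pm(w)=\pm\re w-M\im w,\qquad
\varphi_\pm(w)=\min\{(\ell_\pm(w))_+,\,Hd\}.
\]
The forms $\ell_\pm$ are real-linear, and $|\ell_\pm(w)|\le2M|w|$. If $\im w\ge0$, then
$\varphi_\pm(w)\le|w|$. We shall also use the identity
\begin{equation}\label{flip}
\ell_\pm(-1/w)=\ell_\mp(w)/|w|^2 .
\end{equation}
Introduce the averages
\[
A_a=\frac1m\sum_{k\in\T_a}\varphi_-(R_{kk})+\frac1m\sum_{k\in\T_{a'}}\varphi_+(R_{kk}),
\qquad a=1,2 .
\]
To motivate this choice, note that an isolated vertex $k\in\T_a$ has $R_{kk}=-1/z$,
close to the negative half-line. By \eqref{flip} the sign alternates along edges.
Thus $A_a$ measures the influence of the nearly isolated vertices of $\T_a$, and it
keeps them apart from those of $\T_{a'}$.

\begin{lem}\label{onerow}
Let $v<1$ and $j\in\T_a$. On the event $\{W^{(j)}(v)\le3\gamma\}$ we have
\begin{align}
\E_j\varphi_-(R_{jj})&\le Cd(h+\pi_a)+\tfrac1{200}A_a^{(j)},\label{minus}\\
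\E_j\varphi_+(R_{jj})&\le Cdh+\tfrac1{200}A_{a'}^{(j)},\label{plus}\\
\Pj\{|R_{jj}|>K\}&\le C\pi_aA_{a'}^{(j)}+Ch\big(e^{-cd}+\sqrt h\big).\label{reson}
\end{align}
\end{lem}

\begin{proof}
We condition on $\mathfrak M_j$ throughout. Call $k\in\T_{a'}$ \emph{typical} if
$|G_{kk}-S_{a'}|\le c_0$. At most $3\gamma m/c_0\le\eps n_{a'}/8$ indices are not
typical. For typical $k$, \eqref{c0} gives $\im G_{kk}\ge c_0$ and $|G_{kk}|\le1/c_0$,
and hence $\ell_\pm(G_{kk})\le-Mc_0/2$. Put
\[
U=\sum_{k\text{ typical}}x_k^2,\qquad
\Phi_\pm=\sum_kx_k^2\,(\ell_\pm(G_{kk}))_+,\qquad
\Xi=\sum_{k\ne l}G_{kl}x_kx_l .
\]
Typical indices do not contribute to $\Phi_\pm$, so $U$ is independent of $\Phi_\pm$. By
Lemmas \ref{chernoff} and \ref{quad} and by \eqref{ward},
\begin{equation}\label{UXi}
\Pj\{U\le\beta\}\le\pi_a,\qquad \Pj\{|\Xi|>\theta\}\le Ch .
\end{equation}
For $t\ge0$ we have
$\E\min\{1,tx_k^2\}\le\min\{p,t/m\}=\frac1m\min\{d,t\}$. Since $t\mapsto\min\{1,t\}$ is
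subadditive, for $0<s\le H$ we obtain
\begin{equation}\label{Phi}
\Pj\{\Phi_+\ge s\}\le\frac{A_a^{(j)}}s,\qquad
\Pj\{\Phi_-\ge s\}\le\frac{A_{a'}^{(j)}}s .
\end{equation}
Let $\zeta=-1/R_{jj}=z+\sum_kx_k^2G_{kk}+\Xi$. On $\{|\Xi|\le\theta\}$ we have
\begin{equation}\label{cone}
\im\zeta\ge c_0U-\theta,\qquad
\ell_\pm(\zeta)\le\pm u+\Phi_\pm-\tfrac12Mc_0U+\tfrac14\mu .
\end{equation}
This has two consequences, both on $\{|\Xi|\le\theta\}$.
\begin{itemize}
\item[(a)] If $U>\beta$, then $|R_{jj}|\le2/(c_0\beta)\le K$, and
$\ell_\pm(\zeta)\le2+\Phi_\pm-2H\le\Phi_\pm-H$. By \eqref{flip},
$\varphi_\mp(R_{jj})>0$ is then possible only if $\Phi_\pm>H$.
\item[(b)] If $\varphi_+(R_{jj})>0$ or $|R_{jj}|>K$, then $\ell_-(\zeta)\ge-\mu/4$.
Since $u\ge\mu$, this forces $\Phi_-\ge\mu/2$.
\end{itemize}

Using (a), \eqref{UXi} and \eqref{Phi}, we get
\[
\E_j\varphi_-(R_{jj})\le Hd\,(Ch+\pi_a)+\frac2{c_0\beta H}A_a^{(j)},
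\]
which proves \eqref{minus}. By independence,
\begin{equation}\label{both}
\Pj\{U\le\beta,\ \Phi_-\ge\mu/2\}\le\frac{2\pi_a}\mu A_{a'}^{(j)} .
\end{equation}
Using (a), (b) and \eqref{both}, we get
\[
\E_j\varphi_+(R_{jj})\le CHdh+\Big(\frac{2Hd\,\pi_a}\mu+\frac2{c_0\beta H}\Big)A_{a'}^{(j)}.
\]
This proves \eqref{plus}, because $d\pi_a\le de^{-cd}$ and $d$ is large.

By (a) and (b), the event $\{|R_{jj}|>K,\ |\Xi|\le\theta\}$ is contained in the event in
\eqref{both}. The matrix $\im\mathbf G$ is real and nonnegative definite, so
$|\mathbf x|_*=(\mathbf x^T(\im\mathbf G)\mathbf x)^{1/2}$ is a seminorm. If $|R_{jj}|>K$,
then $|\mathbf x|_*^2\le\im\zeta\le\theta$. To prove \eqref{reson} it therefore suffices
to show that
\begin{equation}\label{decouple}
\Pj\{|\Xi|>\theta,\ |\mathbf x|_*^2\le\theta\}\le Ch\big(e^{-cd}+\sqrt h\big).
\end{equation}
Split $\T_{a'}$ into three parts, each containing at least $n/4$ typical indices.
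Accordingly $\Xi=\sum_{1\le r\le s\le3}\Xi_{rs}$, where $\Xi_{rs}$ collects the terms with
one index in part $r$ and the other in part $s$. As in \eqref{UXi},
$\Pj\{|\Xi_{rs}|>\theta/6\}\le Ch$.

Fix $r,s$, and let $I$ be the set of typical indices in a part different from both.
Condition on $(x_k)_{k\notin I}$, which determines $\Xi_{rs}$. Let $\mathsf q$ be the
conditional probability that $|\mathbf x|_*^2\le\theta$. Take independent copies $x_k'$
of the $x_k$, and put $\tilde x_k=(x_k-x_k')\I\{k\in I\}$. By the triangle inequality,
$\mathsf q^2\le\Pj\{|\tilde{\mathbf x}|_*^2\le4\theta\}$. Moreover,
\[
|\tilde{\mathbf x}|_*^2\ge c_0\sum_{k\in I}\tilde x_k^2-|\widetilde\Xi|,\qquad
\widetilde\Xi=\sum_{k\ne l}(\im G_{kl})\tilde x_k\tilde x_l,\qquad
\E_j\widetilde\Xi^2\le Ch .
\]
Since $5\theta\le c_0\beta$, Lemma \ref{chernoff} gives
\[
\mathsf q^2\le\Pj\Big\{\sum_{k\in I}\tilde x_k^2\le\beta\Big\}
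+\Pj\{|\widetilde\Xi|\ge\theta\}\le e^{-cd}+Ch .
\]
Summing over the six pairs $r\le s$, we obtain \eqref{decouple}.
\end{proof}

Put $v_l=2^lv$. In the sums below, $l$ runs over the integers $l\ge0$ with $v_l<1$. Since
$v\ge\nu_n\ge e^{-2d}$, there are at most $Cd$ such integers. Define
\begin{gather*}
B_0=h+\sum_l2^l\big(\pi_1A_2(v_l)+\pi_2A_1(v_l)\big),\qquad
\mathcal E=\frac1m\sum_{k=1}^{n+m}(|R_{kk}|-K)_+,\\
B=L_n+B_0+\mathcal E .
\end{gather*}

\begin{lem}\label{Bweighted}
We have $\E_j\Theta_j\le CB$ on $\Q_j$. For $q\ge1$,
\begin{gather}
\|A_a(v)\|_{q,v}\le C\big(d\pi_a+(d+q)h\big)\qquad(v<1),\label{Abound}\\
\|B\|_{q,v}\le C\Gamma_{n,q}.\label{Bbound}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{lip}, $|A_a-A_a^{(j)}|\le2Mh$. Apply \eqref{minus} for $j\in\T_a$, and
\eqref{plus} with $a$ and $a'$ interchanged for $j\in\T_{a'}$. These show that Lemma
\ref{self} applies to $F=A_a$ with
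\[
D=Cd(h+\pi_a)+\tfrac1{200}A_a .
\]
The term $\frac12\|A_a\|_{q,v}$ is finite and can be moved to the left side. This gives
\eqref{Abound}. Since $\|\cdot\|_{q,v}\le\|\cdot\|_{q,v_l}$ and $\sum_l2^l\le2/v$, it
follows that
\begin{equation}\label{B0}
\|B_0\|_{q,v}\le h+C\sum_l\big(2^ld\,\pi_1\pi_2+e^{-cd}(d+q)h\big)
\le C\Big(\frac{\nu_n}v+qh\Big).
\end{equation}

By \eqref{mult}, $|R_{jj}(v)|>2^lK$ implies $|R_{jj}(v_l)|>K$, which is impossible for
$v_l\ge1$. We apply \eqref{reson} at each point $u+iv_l$, where $h$ becomes $2^{-l}h$.
For $j\in\T_a$, on $\Q_j$, this gives
\begin{align*}
\E_j(|R_{jj}|-K)_+&\le K\sum_l2^l\,\Pj\{|R_{jj}(v_l)|>K\}\\
&\le C\sum_l\Big(2^l\pi_aA_{a'}(v_l)+h\big(e^{-cd}+2^{-l/2}\sqrt h\big)\Big)\le CB_0 .
\end{align*}
So Lemma \ref{self} applies to $F=\mathcal E$ with $D=CB_0$. Together with \eqref{B0} it
yields \eqref{Bbound}. Finally, Lemma \ref{quad}, \eqref{ward} and \eqref{lip} give, on
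$\Q_j$,
\[
\E_j\omega(|Z_j|)+\E_j\omega(|Z_j'|)\le C(h+L_n+\mathcal E).\qedhere
\]
\end{proof}

We can now show that the weight $e^{-Y}$ equals one with high probability.

\begin{lem}\label{weak}
There is a constant $c_1\in(0,\gamma]$ such that, if $L_n\le c_1$ and $v\ge v_*$, then
\[
\Pr\{\Q(v)^c\}\le Ce^{-c_1mv}.
\]
\end{lem}

\begin{proof}
Note that $v\ge v_*$ implies the lower bounds on $v$ in \eqref{standing}. Let
$\Pi(w)=\re w+i\max\{\im w,c_0\}$. The map $w\mapsto1/\Pi(w)$ is bounded by $1/c_0$ and
has Lipschitz constant $1/c_0^2$. Put
\[
f_j=\Big|R_{jj}+\frac1{\Pi(z+\sigma_{a'})}\Big|\quad(j\in\T_a),\qquad
F=\frac1m\sum_jf_j .
\]
Then $F\le C(1+W)$, and $|F-F^{(j)}|\le Ch$ by \eqref{lip}. On $\Q_j$ we have
$\Pi(w_j)=w_j$, so $f_j\le C(|\eta_j|+h)$. Lemmas \ref{elem} and \ref{Bweighted} give
$\E_jf_j\le C(\sqrt B+B)$ on $\Q_j$. By Lemma \ref{self} and \eqref{Bbound},
\[
\|F\|_{q,v}\le C\big(\Gamma_{n,q}^{1/2}+\Gamma_{n,q}\big).
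\]
On $\Q(v)$ we have $\im(z+\sigma_a)\ge c_0$ and $|z+\sigma_a|\le C$. Hence
$|T_n|\le CF$, and $|\Lambda_n|\le CF$ by \eqref{T}. By \eqref{system},
\[
W\le F+C|\Lambda_n|\le CF\qquad\text{on }\Q(v).
\]
Take $q=c_1mv\ge1$, so that $\Gamma_{n,q}\le3c_1/\mu^2$. If $c_1$ is small enough,
Markov's inequality gives
\begin{equation}\label{step}
\Pr\{W(v)>\gamma/2;\ \Q(v)\}\le\big(C\|F\|_{q,v}\big)^q\le e^{-c_1mv},
\qquad v_*\le v\le V .
\end{equation}

The bound $|f'|\le v^{-1}\im f$, applied to $R_{kk}$ and $S_a$, shows that
$|\partial_vW|\le(W+C)/v$ almost everywhere. So there is a constant $s_0>1$ such that
$W(v')\le\gamma/2$ implies $W\le\gamma$ on $[v'/s_0,v']$, for any $v'\le1$. We may assume
that $v<1$. Put $v^{[k]}=\min\{1,s_0^kv\}$. The event $\Q(1)$ is sure. So if $\Q(v)$
fails, there is $k\ge1$ such that $\Q(v^{[k]})$ holds and $\Q(v^{[k-1]})$ fails. For this
$k$ we have $W(v^{[k]})>\gamma/2$ and $v^{[k]}\ge s_0^{k-1}v$. By \eqref{step},
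\[
\Pr\{\Q(v)^c\}\le\sum_{k\ge1}e^{-c_1ms_0^{k-1}v}\le Ce^{-c_1mv},
\]
since $c_1mv\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
We take $c_*\le c_1$. The bounds \eqref{keyA} are already proved.

Let $s\ge1$. By \eqref{mult}, $1+W(v)\le Cs$ on $\Q(sv)$ if $sv<1$. If $sv\ge1$, this
bound always holds, because $|R_{kk}|\le1/v\le s$. Lemma \ref{weak} therefore gives
\[
\Pr\{1+W>Cs\}\le Ce^{-c_1smv},\qquad s\ge1 .
\]
Integrating, we get $\|1+W\|_q\le C$ for $q\le4mv$. For $q\le mv$ it follows that
\[
\big\|(1+W)^2\I\{\Q^c\}\big\|_q\le\|1+W\|_{4q}^2\Pr\{\Q^c\}^{1/(2q)}
\le Ce^{-c_1/(2qh)}\le Cqh .
\]
The weight $e^{-Y}$ equals one on $\Q$, and both $A_a$ and $\mathcal E$ are at most
$C(1+W)$. Applying the last bound at $v$ and at each $v_l$, we find
\[
\|\mathcal E\|_q\le\|\mathcal E\|_{q,v}+Cqh,\qquad
\|A_a(v_l)\|_q\le\|A_a(v_l)\|_{q,v_l}+Cq2^{-l}h .
\]
Thus \eqref{Abound} at $v_l$, and with it \eqref{B0}, also hold for the norm
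$\|\cdot\|_q$. Hence $\|B\|_q\le C\Gamma_{n,q}$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{seclower}
\begin{proof}[Proof of (i)]
Put $k_n=\lceil\sqrt{6mp}\,\rceil$ and $u_n=k_n/\sqrt{6mp}$, so that $u_n\to1$. Let
$\mathcal N$ count the entries of $\mathbf X$ that have modulus $u_n$ and are the only
nonzero entry in both their row and their column. Then $u_n$ is a singular value of
multiplicity at least $\mathcal N$, and so
\[
\im s_n(u_n+iv)\ge\frac{\mathcal N}{2nv}.
\]
Since $p\to0$, $mp\to\infty$ and $k_n=O(\sqrt{mp})$,
\[
\E\mathcal N=nmp\,2^{-k_n}(1-p)^{n+m-2}=n\,e^{-(1+o(1))(n+m)p}\longrightarrow\infty .
\]
Two distinct entries in the same row or column cannot both be counted. For any other
pair, the probability that both are counted is $(1-p)^{-2}$ times the product of the
individual probabilities. Hence
\[
\operatorname{Var}\mathcal N\le\E\mathcal N+\big((1-p)^{-2}-1\big)(\E\mathcal N)^2
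=o\big((\E\mathcal N)^2\big),
\]
and $\mathcal N\ge\frac12\E\mathcal N$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of (ii)]
Here all constants depend only on $\mu$. We first take $z=2i$ and $j\in\T_1$. Then
$\mathbf G=i\mathbf M$, where $\mathbf M=2(4\mathbf I+\mathbf Y^T\mathbf Y)^{-1}$ and
$\mathbf Y$ is $\mathbf X$ without row $j$. Write $w_j=iw$ and $Z_j=iZ$. The numbers $w$
and $Z$ are real, with $2\le w\le5/2$ and $w+Z\ge2$. Therefore
\[
-\E_j\eta_j=\E_j\frac{Z^2}{w(w+Z)}\ge c\E_j\omega(|Z|).
\]
By \eqref{T} and \eqref{lip},
\begin{equation}\label{low1}
\E|\Lambda_n(2i)|\ge c\,|\E T_n|\ge c\E\omega(|Z|)-C/n .
\end{equation}

Let $x_k'$ be independent copies of the $x_k$, and put
$\widetilde Z=\sum_kM_{kk}(x_k^2-x_k'^2)$. The off-diagonal part of $Z$ has second moment
at most $1/m$, so
\[
\E_j\omega(|Z|)\ge c\E_j\omega(|\widetilde Z|)-C/m .
\]
The summands of $\widetilde Z$ have characteristic functions $\psi_k$ with values in
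$[0,1]$, and $1-\psi_k(s)\le1/m$ for $0\le s\le1$. Hence
$1-\prod_k\psi_k\ge\frac12\sum_k(1-\psi_k)$ on $[0,1]$. The integral
$\int_0^1(1-\cos st)s^{-2}\,ds$ is comparable to $\omega(|t|)$, and therefore
\[
\E_j\omega(|\widetilde Z|)\ge c\sum_k\E_j\omega\big(M_{kk}|x_k^2-x_k'^2|\big).
\]
With probability at least $1/2$ we have $\Tr\mathbf Y^T\mathbf Y\le2m$. In that case
$(\mathbf Y^T\mathbf Y)_{kk}\le4$ for at least $m/2$ indices $k$, and for these
$M_{kk}\ge1/4$ by Jensen's inequality. Also $x_k'^2\le2/m$ with probability at least
$1/2$, which gives
\[
\E\omega(|x_k^2-x_k'^2|)\ge\tfrac18\E\omega(x_k^2)-2/m^2 .
\]
Since $m\E\omega(x_k^2)\ge yL_n$, we conclude from \eqref{low1} that
$\E|\Lambda_n(2i)|\ge cL_n-C/n$.

We may assume that $nL_n$ exceeds a large constant, since otherwise there is nothing to
prove. Let $\varsigma$ be a random variable of modulus one with
$\varsigma\Lambda_n(2i)=|\Lambda_n(2i)|$, and put
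$f(z)=L_n^{-1}\E\varsigma\Lambda_n(z)$. This function is analytic in the rectangle
$|u|<3$, $1<v<3$. It satisfies $|f|\le C$ there by Remark \ref{global}, and
$|f(2i)|\ge c$. By Montel's theorem, the analytic functions with these two properties
form a compact family. None of them vanishes identically on a segment. Hence
$\max_{3/2\le v\le2}|f(u+iv)|$ is bounded below, uniformly over the family and over
$|u|\le2$. Since $\E|\Lambda_n(z)|\ge L_n|f(z)|$, the proof is complete.
\end{proof}

\section{Appendix}\label{aux}
Let $x_k$ and $x_k'$, $k\in I$, be independent copies of $(mp)^{-1/2}\xi_{11}X_{11}$, where
$|I|\le m$. Put $\mathbf x=(x_k)_{k\in I}$.

\begin{lem}\label{quad}
For any complex symmetric matrix $\mathbf M$ and any $K\ge1$,
\[
\E\Big|\sum_{k\ne l}M_{kl}x_kx_l\Big|^2\le\frac2{m^2}\sum_{k,l}|M_{kl}|^2,
\]
and $Z=\mathbf x^T\mathbf M\mathbf x-\frac1m\Tr\mathbf M$ satisfies
\[
\E\omega(|Z|)\le16\Big(\frac1{m^2}\sum_{k,l}|M_{kl}|^2+K^2L_n
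+\frac1m\sum_k(|M_{kk}|-K)_+\Big).
\]
\end{lem}

\begin{proof}
The first bound follows by expanding the square. Write $M_{kk}=b_k+b_k'$ with
$|b_k|\le K$ and $|b_k'|=(|M_{kk}|-K)_+$. Put $\chi_k=x_k^2\I\{|x_k|\le1\}$ and
\[
Z^{[1]}=\sum_{k\ne l}M_{kl}x_kx_l+\sum_kb_k(\chi_k-\E\chi_k),\qquad Z^{[2]}=Z-Z^{[1]}.
\]
Then
\begin{align*}
\E|Z^{[1]}|^2&\le\frac4{m^2}\sum_{k,l}|M_{kl}|^2+2K^2\sum_k\E x_k^4\I\{|x_k|\le1\},\\
\E|Z^{[2]}|&\le2K\sum_k\E x_k^2\I\{|x_k|>1\}+\frac2m\sum_k|b_k'| .
\end{align*}
It remains to use $\omega(|Z|)\le4|Z^{[1]}|^2+4|Z^{[2]}|$ and
$m\E\min\{x_k^2,x_k^4\}\le L_n$.
\end{proof}

\begin{lem}\label{chernoff}
Let $\Pr\{|X|\ge\tau\}\ge\rho$. There is $\beta=\beta(\eps,\tau,\rho,\mu)\in(0,1]$ such that
\begin{align*}
\Pr\Big\{\sum_{k\in I}x_k^2\le\beta\Big\}&\le e^{-(1-\eps/2)\rho p\,n_a}
&&\text{if }|I|\ge(1-\eps/8)n_a,\ a\in\{1,2\},\\
\Pr\Big\{\sum_{k\in I}(x_k-x_k')^2\le\beta\Big\}&\le e^{-cd}&&\text{if }|I|\ge n/4 .
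\end{align*}
\end{lem}

\begin{proof}
Let $\zeta_k\ge0$ be independent, with $\Pr\{\zeta_k\ge\tau^2/d\}\ge\varrho$. Put
$t=\log(8/\eps)$. Markov's inequality for $\exp\{-td\tau^{-2}\sum_k\zeta_k\}$ gives
\[
\Pr\Big\{\sum_{k\in I}\zeta_k\le\beta\Big\}
\le\exp\Big\{\frac{t\beta d}{\tau^2}-\Big(1-\frac\eps8\Big)\varrho|I|\Big\}.
\]
For $\zeta_k=x_k^2$ we take $\varrho=\rho p$. Since $n_a\ge\mu^2m$, the first bound holds
as soon as $t\beta\le\eps\rho\mu^2\tau^2/4$.

Next, $\E X_+=\E X_-\ge\tau\rho/2$. By the Cauchy--Schwarz inequality, each of the events
$\{x_k'\ge0\}$ and $\{x_k'\le0\}$ has probability at least $\tau^2\rho^2/4$. So for
$\zeta_k=(x_k-x_k')^2$ we may take $\varrho=p\tau^2\rho^3/4$. The second bound follows
after decreasing $\beta$.
\end{proof}

\end{document}
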